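# The Time Needed to Avoid a Set in Blackwell's Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telgarsky proved that, in a repeated game with vector payoffs and the minimax property, every set is approachable by one player or avoidable by the other. This paper removes the hypothesis and bounds the time that avoidance takes. In any bounded game, the opponent can force the average payoff as far from the target as the smallest approachable radius, less the largest scalar duality gap and a tolerance $\epsilon$. It can do so in every late window $[T,3^NT]$, where $N=O(\epsilon^{-d})$ is a packing number. The gap term is optimal for every game, and the exponential dependence on $N$ is necessary. The exponent $d$ cannot be lowered by more than $\min\{1,6/\lfloor d/2\rfloor\}$, even for finite games.

## 1. Introduction.

Two players repeatedly choose actions $x_t\in\mathcal X$ and $y_t\in\mathcal Y$, producing payoffs $f(x_t,y_t)\in\mathbb R^d$ of norm at most $\gamma$. The first player wants the average payoff $\phi_t$ to converge to a set $S$. Blackwell [4] showed that, for a convex target in a finite game with mixed actions, either this is possible or the opponent can keep $\phi_t$ away from $S$ for good. He also showed that this alternative fails for nonconvex targets.

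There are two ways to restore it. Vieille [13] fixes the horizon in advance. Telgarsky [12] keeps the infinite horizon, but asks the opponent only to *avoid* $S$, that is, to force $\phi_t$ out of a neighborhood of $S$ infinitely often. Building on Hou [6] and Spinat [11], he proves that every set is approachable or avoidable if every scalar game $\langle\lambda,f\rangle$ has a saddle point.

The two sides of this theorem are known to very different precision. An approachable set is approached at the rate $O(\gamma/\sqrt t)$ in every dimension (cf. the survey of Perchet [9]). The opponent's strategy, however, passes through a number of stages that is finite only by compactness. The treatment by differential games is likewise qualitative (Cardaliaguet [5]; As Soulaimani, Quincampoix and Sorin [1]). How long, then, must the opponent wait between exits? And what remains true without saddle points, a setting studied for convex targets by Mannor and Tsitsiklis [8]?

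Let $r(S)$ be the infimum of the radii of approachable neighborhoods of $S$, and let $\Delta$ be the largest duality gap of $\langle\lambda,f\rangle$ over unit vectors $\lambda$. The results are as follows.

- In every bounded game, the opponent can force a distance greater than $r(S)-\Delta-\epsilon$ from $S$ in each window $[T,3^NT]$ with $T\ge400\gamma^2/\epsilon^2$. Here $N\le(9\gamma/\epsilon)^d$ is a packing number. In no game can $\Delta$ be replaced by a smaller number, and the case $\Delta=0$ gives Telgarsky's dichotomy. (Cf. Theorem 4.3 and Corollary 4.4.)
- Such long windows are necessary, even in finite games. Their ratio must in general be exponential in $N$, and doubly exponential in $d$ at constant accuracy. For fixed $d\ge2$, the optimal exponent $\beta$ in a ratio $\exp((\gamma/\epsilon)^\beta)$ satisfies
$$\max\Big\{d-1,\ d-\frac6{\lfloor d/2\rfloor}\Big\}\le\beta\le d .$$
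Its exact value is not determined here. (Cf. Theorem 5.5.)

Section 2 fixes notation. Section 3 shows how a player can imitate a simulated game. Section 4 uses this to construct the opponent's strategy, and Section 5 uses it again for the lower bounds. Section 6 treats sampled actions, and the appendices contain two geometric arguments.

## 2. Background.

Let $B$ be the closed Euclidean ball of radius $\gamma>0$ about the origin of $\mathbb R^d$. For nonempty $S\subseteq\mathbb R^d$, write $\rho(p,S)$ for the distance from $p$ to $S$, and $S_r:=\{p:\rho(p,S)\le r\}$.

A game is any map $f:\mathcal X\times\mathcal Y\to B$ on nonempty sets. The players are also called $\mathcal X$ and $\mathcal Y$. Their strategies $\mathfrak g$ and $\mathfrak h$ choose actions deterministically from the past actions, and $\phi_t:=t^{-1}\sum_{i\le t}f(x_i,y_i)$. The terminology below is that of [12].

**Definition 2.1.** A set $S$ is *approachable* if some $\mathfrak g$ ensures $\rho(\phi_t,S)\to0$, uniformly in $\mathfrak h$. It is *avoidable* if there are $\mathfrak h$ and $\epsilon>0$ such that, against every $\mathfrak g$, $\phi_t\notin S_\epsilon$ infinitely often. A player can *1-force* a set if one of that player's actions puts the payoff in the set regardless of the reply.

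Thus $\mathcal X$ and $\mathcal Y$ can 1-force the members of, respectively,
$$\mathcal F_{\mathcal X}:=\{f(x,\mathcal Y):x\in\mathcal X\},\qquad \mathcal F_{\mathcal Y}:=\{f(\mathcal X,y):y\in\mathcal Y\}.$$

**Definition 2.2.** The *gap* of a game is $\Delta:=\sup_{\|\lambda\|=1}(v^+(\lambda)-v^-(\lambda))$, where
$$v^+(\lambda):=\inf_x\sup_y\langle\lambda,f(x,y)\rangle,\qquad v^-(\lambda):=\sup_y\inf_x\langle\lambda,f(x,y)\rangle .$$
For a nonempty target $S$, put
$$r(S):=\inf\{r\ge0:S_r\text{ is approachable}\},\qquad e(S):=\sup_{\mathfrak h}\inf_{\mathfrak g}\limsup_{t\to\infty}\rho(\phi_t,S).$$

The minimax property of [12] implies $\Delta=0$, and $S$ is avoidable exactly when $e(S)>0$.

Finally, let $N(S,\epsilon)$ be the largest size of a subset of $S_{r(S)}\cap B$ whose pairwise distances exceed $\epsilon/4$. Compactness and a comparison of volumes give
$$1\le N(S,\epsilon)\le(9\gamma/\epsilon)^d\qquad(0<\epsilon\le\gamma).$$

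## 3. Forcing with a Guide.

The strategies below follow a simulated play, in which each step has the same weight $\theta$ in the running average.

**Definition 3.1.** Fix $\theta\in(0,1)$ and an integer $\tau_0\ge1$, and put $\tau_k:=\tau_0(1-\theta)^{-k}$. Let $\mathcal E$ be a nonempty family of nonempty subsets of $B$. An *$\mathcal E$-guide* consists of a point $p(\tau_0)\in B$ and a rule of the following kind. At time $\tau_k$ the guide is handed a set $E_k\in\mathcal E$. As a function of $E_0,\dots,E_k$, it chooses a piecewise constant map $u:[\tau_k,\tau_{k+1})\to E_k$. Its position is continuous and obeys $(\tau p(\tau))'=u(\tau)$.

The guide has velocity $(u-p)/\tau$, so it stays in $B$. If $u$ is constant during a step, then
$$p(\tau_{k+1})=(1-\theta)p(\tau_k)+\theta u .$$

The next lemma adapts the control with a guide of Krasovskii and Subbotin [7]. Bernstein and Shimkin [2] use a similar device for convex targets.

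**Lemma 3.2.** *Let $\mathcal A$ be a nonempty family of subsets of $B$ that one of the players can 1-force. Put*
$$a(\lambda):=\sup_{A\in\mathcal A}\inf_{z\in A}\langle\lambda,z\rangle,\qquad b(\lambda):=\inf_{E\in\mathcal E}\sup_{u\in E}\langle\lambda,u\rangle,$$
*and suppose that $b(\lambda)\le a(\lambda)+\omega\|\lambda\|$ for all $\lambda$, where $\omega\ge0$. Given any $\mathcal E$-guide, that player can choose actions and sets $E_k$ so that, on every play and for all $t\ge\tau_0$,*
$$\|\phi_t-p(t)\|\le\omega+\gamma\sqrt{4\tau_0^2/t^2+10/t+5\theta}.$$

*Proof.* Let $z_t$ be the payoff in round $t$, let $Z(\tau)$ interpolate the sums $t\phi_t$ linearly, and set $\lambda(\tau):=\tau p(\tau)-Z(\tau)$. This function is $2\gamma$-Lipschitz.

The first $\tau_0$ actions are arbitrary. In round $t>\tau_0$, the player forces a set on which
$$\langle\lambda(t-1),\cdot\rangle\ge a(\lambda(t-1))-\gamma^2 .$$
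At time $\tau_k$, the guide is handed a set on which
$$\langle\lambda(\tau_k),\cdot\rangle\le b(\lambda(\tau_k))+\gamma^2\theta\tau_k .$$
This defines a strategy, since the first $t-1$ payoffs determine the simulation up to time $t-1$.

Both $a$ and $b$ are $\gamma$-Lipschitz. For $\tau\in(t-1,t)\cap(\tau_k,\tau_{k+1})$, one has $\tau-\tau_k\le\theta\tau$, and therefore
$$\langle\lambda(\tau),z_t\rangle\ge a(\lambda(\tau))-5\gamma^2,\qquad \langle\lambda(\tau),u(\tau)\rangle\le b(\lambda(\tau))+5\gamma^2\theta\tau .$$
Hence $\langle\lambda,\lambda'\rangle\le\omega\|\lambda\|+5\gamma^2(1+\theta\tau)$ almost everywhere.

Let $\Phi:=\max\{\|\lambda\|-\omega\tau,0\}$. Since $\Phi\le\|\lambda\|$, it follows that $(\Phi^2)'\le10\gamma^2(1+\theta\tau)$ almost everywhere. Integrating from $\Phi(\tau_0)\le2\gamma\tau_0$ gives
$$\Phi(t)^2\le\gamma^2(4\tau_0^2+10t+5\theta t^2).\qquad\square$$

## 4. Approachability Games.

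Fix a set $K_0\subseteq B$ and an integer $m\ge2$. With $\theta:=1/m$, define
$$K_{i+1}:=\{p\in K_0:(1-\theta)p+\theta F\subseteq K_i\text{ for some }F\in\mathcal F_{\mathcal X}\}.$$
By induction these sets decrease. Say that they *$\delta$-stall at $j$* if $K_{(j+1)m}$ is nonempty and every point of $K_{jm}$ is within distance $\delta$ of some point of $K_{(j+1)m}$.

The iteration is that of Bertsekas [3], and Rungger and Tabuada [10] use a stopping test of this form for linear control systems. Here a stall yields a strategy for $\mathcal X$, while an empty iterate yields one for $\mathcal Y$.

### 4.1. A Sufficient Condition for Approachability.

**Lemma 4.1.** *If the sets $\delta$-stall at some $j$, then $(K_0)_\eta$ is approachable for $\eta:=1.6\delta+2\gamma\theta+\gamma\sqrt{5\theta}$.*

*Proof.* Take $\mathcal A=\mathcal F_{\mathcal X}$, and let $\mathcal E$ consist of the subsets of $B$ that meet every member of $\mathcal A$. For each $c>0$, the set $\{z\in B:\langle\lambda,z\rangle\le a(\lambda)+c\}$ belongs to $\mathcal E$. Thus $b\le a$, and Lemma 3.2 applies with $\omega=0$.

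The guide starts at $\tau_0=1$ in $K_{(j+1)m}$. It keeps an auxiliary point $q$, initially equal to $p$. In a step where $q\in K_{i+1}$, take a set $F$ witnessing this membership, and use a constant $u\in E_k\cap F$. Replace $q$ by $(1-\theta)q+\theta u\in K_i$. After $m$ steps $q\in K_{jm}$. Move it by at most $\delta$ into $K_{(j+1)m}$, and repeat.

Between these moves, $p-q$ contracts by the factor $(1-\theta)^m\le\exp(-1)$. So at each time $\tau_k$,
$$\|p-q\|\le\frac{\delta}{1-\exp(-1)}\le1.6\delta .$$
Within a step, $p$ moves by at most $2\gamma\theta$. Since $q\in K_0$ throughout, Lemma 3.2 gives the result. $\square$

### 4.2. A Sufficient Condition for Avoidance.

**Lemma 4.2.** *If $K_n=\emptyset$, there is an $\mathcal F_{\mathcal X}$-guide with $\tau_0=1$ such that, whatever sets it is handed, any $n+1$ consecutive points $p(\tau_k)$ include one outside $K_0$.*

*Proof.* If $p\in K_i\setminus K_{i+1}$, then every $F\in\mathcal F_{\mathcal X}$ contains a point $u$ with $(1-\theta)p+\theta u\notin K_i$. The guide uses such a point, and acts arbitrarily outside $K_0$. While it remains in $K_0$, the largest $i$ with $p\in K_i$ is less than $n$ and drops at every step. $\square$

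### 4.3. Approachability and the Duality Gap.

**Theorem 4.3.** *Let a game, a nonempty set $S\subseteq\mathbb R^d$ and $0<\epsilon\le\gamma$ be given, and put $N:=N(S,\epsilon)$. There is one strategy of $\mathcal Y$ such that, on every play and for every integer $T\ge400\gamma^2/\epsilon^2$,*
$$\max_{T\le t\le3^NT}\rho(\phi_t,S)>r(S)-\Delta-\epsilon .$$

*Proof.* Write $r:=r(S)$. The claim is trivial if $r<\epsilon$, so suppose $r\ge\epsilon$. Take
$$K_0:=S_{r-3\epsilon/4}\cap B,\qquad m:=\lceil400\gamma^2/\epsilon^2\rceil,\qquad\delta:=\epsilon/4 .$$
In Lemma 4.1, $\eta\le(0.4+0.005+0.112)\epsilon<3\epsilon/4$. A $\delta$-stall would make $S_{r-3\epsilon/4+\eta}$ approachable, contrary to the definition of $r$. So there is none.

Suppose that $K_{Nm}$ contains a point $q_N$. For each $j<N$, the absence of a stall gives $q_j\in K_{jm}$ at distance more than $\delta$ from every point of $K_{(j+1)m}$. The points $q_0,\dots,q_N$ contradict the definition of $N$. Hence $K_{Nm}=\emptyset$.

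Let $\mathcal Y$ follow the guide of Lemma 4.2. In Lemma 3.2, take $\mathcal A=\mathcal F_{\mathcal Y}$ and $\mathcal E=\mathcal F_{\mathcal X}$. Then $a=v^-$ and $b=v^+$, so one may take $\omega=\Delta$. For $t\ge400\gamma^2/\epsilon^2$, this gives
$$\|\phi_t-p(t)\|\le\Delta+\epsilon/5 .$$

The first $\tau_k\ge T$ is at most $T/(1-\theta)$. Consequently $p(\tau)\notin K_0$ for some $\tau$ with
$$T\le\tau\le(1-1/m)^{-(Nm+1)}T\le3^NT .$$
Since $p(\tau)\in B$, this means $\rho(p(\tau),S)>r-3\epsilon/4$. For $t:=\lfloor\tau\rfloor$, one has $\|p(t)-p(\tau)\|\le2\gamma/T\le\epsilon/200$. Combining the three estimates gives $\rho(\phi_t,S)>r-\Delta-\epsilon$. $\square$

**Corollary 4.4.** *In every game, $r(S)-\Delta\le e(S)\le r(S)$ for all nonempty $S$, and*
$$\sup_S\,\big(r(S)-e(S)\big)=\Delta .$$
*Every nonempty set is approachable or avoidable if and only if $\Delta=0$.*

*Proof.* The upper bound on $e(S)$ is immediate, and the lower bound follows from Theorem 4.3.

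As in [12], halfspaces supply the converse. Take $S=\{z:\langle\lambda,z\rangle\le v^-(\lambda)\}$ with $\|\lambda\|=1$. Against any $\mathfrak h$, player $\mathcal X$ can keep $\langle\lambda,f\rangle\le v^-(\lambda)+1/t$ in round $t$, so $e(S)=0$. Against any $\mathfrak g$, player $\mathcal Y$ can keep it at least $v^+(\lambda)-1/t$, so $r(S)\ge v^+(\lambda)-v^-(\lambda)$. This proves the equality. When $\Delta>0$, it also gives a set that is neither approachable nor avoidable.

If $\Delta=0$ and $S$ is not avoidable, then $r(S)=0$. The compact sets $S_{1/n}\cap B$ are then approachable, and they decrease to $\overline S\cap B$. A Hausdorff limit of compact approachable sets is approachable [12, Lemma C.1]. Hence $S$ is approachable. $\square$

## 5. Games with Slow Avoidance.

**Definition 5.1.** An instance $(f,S,\epsilon)$ *resists the ratio $W$* if, for every sufficiently large $T$, some strategy of $\mathcal X$ ensures $\rho(\phi_t,S)\le r(S)-\epsilon$ for all $t\in[T,WT]$ on every play.

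For such an instance, Theorem 4.3 fails with $W$ in place of $3^N$. The targets below are long paths. The opponent can push the average along the path and off its end, but can take no shortcut.

### 5.1. Tracks.

**Definition 5.2.** Let $\Gamma:[-1,L+1]\to\mathbb R^d$ be affine between consecutive integers, with vertices $v_k:=\Gamma(k)$. Let $P$ be a polytope containing it, and let $\mathcal L$ be a finite set of 1-Lipschitz affine functions. These form a *$\delta$-track* if the following hold.

- **(T1)** If $\|\Gamma(s)-\Gamma(s')\|\le3\delta$, then $|s-s'|\le1/4$.
- **(T2)** Each $v_k$ with $0\le k\le L$ has a *driver*: some $\ell\in\mathcal L$ that increases by at least $10\delta$ along each of the two edges at $v_k$, and satisfies $\ell(\Gamma(k+\frac12))\le-10\delta$.
- **(T3)** If $0\le s<L$, $\ell\in\mathcal L$ and $\ell(\Gamma(s))<0$, then $\ell$ has a zero in $P$ on the forward ray $\Gamma(s)+\mathbb R_+\Gamma'(s+)$, or else $s>0$ and it has one in $P$ on the backward ray $\Gamma(s)-\mathbb R_+\Gamma'(s-)$.

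An edge $[v_k,v_{k+1}]$ with $0\le k<L$ is *slow* if every $\ell\in\mathcal L$ that increases along it is nonnegative at $v_k+10(v_{k+1}-v_k)$.

**Lemma 5.3.** *Consider a $\delta$-track with $P\subseteq B$ and $\Lambda$ slow edges, and put $S:=\Gamma([0,L])$. There is a finite game whose mixed extension $f$ has payoffs in $B$, such that $(f,S,\delta/2)$ resists the ratio $\frac{\delta}{16\gamma}\exp(\Lambda/10)$.*

*Proof.* The polytopes $G_\ell:=P\cap\{\ell\ge0\}$ are nonempty by (T3). Let $\mathcal X:=\prod_\ell G_\ell$, let $\mathcal Y$ be the probability vectors on $\mathcal L$, and put
$$f(x,y):=\sum_\ell y_\ell x_\ell .$$
This is the mixed extension of the finite game played on the vertices of $\mathcal X$ and $\mathcal Y$.

*The opponent ensures $r(S)\ge\delta$.* Otherwise some strategy of $\mathcal X$ keeps $\phi_t\in S_\delta$ on all plays from some time $T\ge2\gamma/\delta$ onward. Choose $s_t\in[0,L]$ with $\|\phi_t-\Gamma(s_t)\|\le\delta$. Consecutive averages differ by at most $\delta$, so (T1) gives $|s_{t+1}-s_t|\le1/4$.

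Suppose $s_{t_0}\in[k-\frac12,k+\frac12)$, and let $\mathcal Y$ repeat the driver $\ell$ of $v_k$. Then $\ell(\phi_{t_0})<0$, and all later payoffs satisfy $\ell\ge0$. Thus
$$\ell(\phi_t)\ge(t_0/t)\,\ell(\phi_{t_0})\ge\ell(\phi_{t_0}).\tag{5.1}$$
In particular $\ell(\Gamma(s_t))\ge\ell(\Gamma(k-\frac12))-2\delta$. By (T2), this excludes $s_t\in[k-1,k-\frac34]$, an interval that $s_t$ cannot jump over.

On $[k-1,k+\frac12]$ one has $\ell\circ\Gamma\le-10\delta$, whereas (5.1) gives $\liminf\ell(\phi_t)\ge0$. So $s_t$ eventually enters $[k+\frac12,k+\frac32)$. The opponent then switches to the next driver. In the end $s_t>L$, a contradiction.

*The first player delays the exit.* Take $\mathcal A=\mathcal F_{\mathcal X}$ and $\mathcal E=\{G_\ell:\ell\in\mathcal L\}$. Then
$$a(\lambda)=b(\lambda)=\min_\ell\max_{u\in G_\ell}\langle\lambda,u\rangle,$$
so Lemma 3.2 applies with $\omega=0$.

Start a guide at $\Gamma(0)$. When handed $G_\ell$ at $p=\Gamma(s)$, it uses $u=p$ if $\ell(p)\ge0$. Otherwise it takes for $u$ a zero supplied by (T3), and chooses again whenever it reaches a vertex. During this motion $\ell(p)$ strictly increases. No vertex is therefore visited twice in one step, and $u$ is piecewise constant. The guide stays on $S$ until it reaches $\Gamma(L)$, after which it acts arbitrarily.

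On a slow edge, $ds/d\log\tau\le10$. So the guide remains on $S$ up to time $\tau_0\exp(\Lambda/10)$. Given $T$, take $\tau_0:=\lfloor\delta T/(8\gamma)\rfloor$. For $t\ge T$, the error in Lemma 3.2 is at most
$$\sqrt{\delta^2/16+10\gamma^2/T+5\gamma^2\theta}.$$
For small $\theta$ and large $T$, this is at most $\delta/2\le r(S)-\delta/2$, and also $\tau_0\ge\delta T/(16\gamma)$. $\square$

### 5.2. Coils.

Long tracks are obtained by winding around a triangle. Put
$$V_0:=(0,0),\quad V_1:=(2,0),\quad V_2:=(3,1),\quad O:=(2,\tfrac13),$$
with indices taken modulo 3. Consider a point of $\mathbb R^2\times\mathbb R^{d-2}$ whose planar part is $O+(1+a)(q-O)$, where $a\ge0$ and $q$ lies on the boundary of the triangle. Call $a$ its *scale* and $q$ its *phase*. Both are Lipschitz functions of the point, with absolute constants. Write $V_j^a:=O+(1+a)(V_j-O)$.

Let $\kappa>0$ be a sufficiently small constant. A *coil* is a polygonal path whose scale stays in $[0,\kappa]$ and whose phase travels monotonically around the triangle. It is *$(\sigma,C)$-separated* if:

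- its edges have length at least $\sigma/C$;
- the length of each subpath is at most $C$ times the distance traveled by its phase;
- points with distinct parameters and equal phases are at least $\sigma/C$ apart.

One family of coils will be used repeatedly. Let $I_0,\dots,I_{d-2}$ be finite sets of reals in which neighboring elements differ by between $\sigma$ and $1$, where $\sigma\le1$ and $I_0\subseteq[0,\kappa]$. List their product in snake order, so that consecutive elements are neighbors in the grid. For each element $(a,w)$ in turn, visit
$$(V_0^a,w),\quad(V_1^a,w),\quad(V_2^a,w).$$
A *closing edge* then leads to the first vertex of the next lap. Call the result a *grid coil*.

**Lemma 5.4.** *A grid coil is $(\sigma,C)$-separated for an absolute constant $C$. Any $(\sigma,C)$-separated coil, with one lap removed from each end, satisfies (T1) for all $\delta\le c\sigma$, where $c>0$ depends only on $C$.*

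The proof is in Appendix A. From now on, coils are understood to be trimmed in this way.

### 5.3. The Length of the Window.

**Theorem 5.5.** *There is an absolute constant $c>0$ such that the following hold, with mixed extensions of finite games and with polygonal paths as targets.*

1. *In $\mathbb R^3$, there are instances with $N=N(S,\epsilon)$ arbitrarily large that resist the ratio $\exp(cN)$.*
2. *For every sufficiently large $d$, there is an instance in $\mathbb R^d$ with $\epsilon\ge c\gamma$ that resists the ratio $\exp(\exp(cd))$.*
3. *Fix $d\ge2$ and $0<\beta<\max\{d-1,\,d-6/\lfloor d/2\rfloor\}$. Whenever $\epsilon/\gamma$ is sufficiently small, there is an instance in $\mathbb R^d$ that resists the ratio $\exp((\gamma/\epsilon)^\beta)$.*

*Proof.* First consider a coil whose successive vertices have phases $V_0,V_1,V_2,V_0,\dots$. Let $\ell_j$ be the affine function of the planar coordinates with
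$$\ell_j(V_{j-1})=-3,\qquad\ell_j(V_j)=-2,\qquad\ell_j(V_{j+1})=1 .$$
For small $\kappa$, its values at the vertices of the coil are within $1/10$ of these. Let $P$ be the convex hull of the points $v_k$ and $v_k+10(v_{k+1}-v_k)$.

The function $\ell_j$ gains at least $0.8$ along both edges at a vertex of phase $V_j$, and is at most $-0.4$ at the following midpoint. On these two edges it is positive at $v_k+10(v_{k+1}-v_k)$. On the third edge it decreases from a positive value. Hence (T3) holds and all edges are slow. Dividing the $\ell_j$ by an absolute constant makes them 1-Lipschitz, and (T2) then holds for all $\delta$ below an absolute constant. So if the coil is $(\sigma,C)$-separated, with $\sigma\le1$ and $C$ absolute, it is a $\delta$-track with $\delta$ a constant multiple of $\sigma$.

For (1), use the grid coil with $I_0=\{0\}$ and $I_1=\{1,\dots,n\}$. Here $\delta$ is constant, $\gamma=O(n)$, and $\Lambda\ge n$ for large $n$. By Lemma 5.3, the instance resists the ratio $\exp(n/10-O(\log n))$. Player $\mathcal X$ can choose all $x_\ell$ among three consecutive vertices of $S$, so $r(S)=O(1)$. It follows that $N(S,\delta/2)$ is of order $n$.

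For (2), put $n:=\lfloor d/2\rfloor-1$. By volume, the unit ball of $\mathbb R^n$ contains $2^n$ points $c_i$ at pairwise distance at least $1/2$. Let lap $i$ have the vertices
$$(V_0,c_i,c_i),\quad(V_1,c_{i+1},c_i),\quad(V_2,c_{i+1},c_{i+1}),$$
with an extra zero coordinate if $d$ is odd. On every edge, one of the two blocks is constant and identifies the lap. Thus the coil is $(1/2,C)$-separated for an absolute $C$. Both $\delta$ and $\gamma$ are absolute constants, and $\Lambda\ge2^n$ for large $d$. Apply Lemma 5.3.

For (3), the grid coil with every $I_j=\sigma\mathbb Z\cap[0,\kappa]$ has $\gamma$ bounded, $\delta$ of order $\sigma$, and $\Lambda$ of order $\sigma^{-(d-1)}$. Lemma 5.3 and a rescaling settle all $\beta<d-1$. The remaining values follow in the same way from Proposition B.1, which puts many slow edges on each lap. $\square$

## 6. Stochastic Games.

Suppose that the players of a finite game, with payoffs in $B$, draw pure actions independently from their mixed actions and observe only the draws. Either player can run a strategy from above by treating the other's draw as a degenerate mixed action. Let $\phi_t$ be the average computed by that strategy, and $\hat\phi_t$ the realized average.

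**Proposition 6.1.** *For every $\eta>0$ and $T\ge1$, with probability at least $1-16\gamma^2/(\eta^2T)$, one has $\|\hat\phi_t-\phi_t\|\le\eta$ for all $t\ge T$.*

*Proof.* The process $M_t:=t(\hat\phi_t-\phi_t)$ is a martingale with $\mathsf E\|M_t\|^2\le4\gamma^2t$. By Doob's inequality, the probability of a violation in $[2^jT,2^{j+1}T]$ is at most $8\gamma^22^{-j}/(\eta^2T)$. Sum over $j\ge0$. $\square$

Thus Theorems 4.3 and 5.5 hold for realized payoffs with this probability, at an additional cost of $\eta$ in distance.

## Appendix A. Separation of Coils.

*Proof of Lemma 5.4.* The edges of a grid coil have lengths between two absolute positive constants. Along an edge with scales $a,a'$ at its ends, the scale is affine. The point a fraction $s$ along the edge has its phase a fraction
$$\frac{s(1+a')}{(1-s)(1+a)+s(1+a')}$$
along the corresponding side. This function has derivative $1+O(\kappa)$, which gives the required bound on lengths.

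Now compare two points of equal phase on different laps. It suffices to separate their coordinates $(a,w)$ by $\sigma/4$. On the first two sides, these coordinates are distinct grid points. On closing edges, they lie at fractions $s,s'$ along two distinct edges of the snake, with $|s-s'|\le1/2$. Grid edges without a common vertex are at least $\sigma$ apart. Consecutive edges meet at a right or straight angle. In that case, with $s$ on the earlier edge, the distance is at least $\sigma\max\{1-s,s'\}\ge\sigma/4$.

For the second claim, suppose $\|\Gamma(s)-\Gamma(s')\|\le3\delta$. The two phases are joined by an arc of length $O(\delta)$. Move $s'$ to $s''$ so that its phase traverses this arc; the trimmed laps leave room to do so. Then $\Gamma(s'')$ has the phase of $\Gamma(s)$ and lies within $O((1+C)\delta)$ of it. For small $c$, separation forces $s''=s$. The subpath between $s$ and $s'$ therefore has length $O(C\delta)\le\sigma/(4C)$, whence $|s-s'|\le1/4$. $\square$

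## Appendix B. A Coil with Many Slow Edges.

**Proposition B.1.** *Fix $d\ge6$ and $\beta<d-6/\lfloor d/2\rfloor$. For all sufficiently small $\delta$, there is a $\delta$-track in $\mathbb R^d$ with at least $\delta^{-\beta}$ slow edges, whose polytope is a cube independent of $\delta$.*

The idea is to replace part of each lap of a grid coil by short zigzags. Each zigzag climbs toward a nearby hyperplane at a very shallow angle, so its driver can push only a short way. Two blocks of coordinates take turns, so that some driver is always available.

*Proof.* Put $n:=\lfloor d/2\rfloor-1\ge2$. Write the planar coordinates as $(\xi,\zeta)$, and the others as two blocks $z^0,z^1\in\mathbb R^n$, with one spare coordinate if $d$ is odd. Constants in $O(\cdot)$ depend only on $d$, and $\kappa$ is fixed small in terms of $d$.

Fix $\mu>2/(n-1)$. For a large integer $M$, put
$$h:=\frac1{2M+1},\qquad\alpha:=h^\mu,\qquad\sigma:=\alpha h,\qquad\xi_k:=1+kh\quad(0\le k\le2M+3).$$
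In particular, assume $h,\alpha\le\kappa$.

*The grid.* Let $J:=10h\mathbb Z\cap[0,\kappa]$ and $J':=\sigma\mathbb Z\cap[0,\kappa h]$. Start from the grid coil in which the scale and the spare coordinate range over $\sigma\mathbb Z\cap[0,\kappa]$, and each block ranges over $J\times(J+J')^{n-1}$. For a block value $w$, let its *corner* $[w]\in J^n$ be obtained by dropping the summands from $J'$.

Each block has of order $h^{-1}\sigma^{-(n-1)}$ values. The number of laps is thus of order
$$h^{-2}\sigma^{-(d-3)}.\tag{B.1}$$

*The hyperplanes.* Choose unit vectors $\nu_1,\dots,\nu_Q\in\mathbb R^n$ with first coordinates at least $0.9$ and pairwise distances at least $2\sqrt\alpha$. By volume, $Q$ can be of order $\alpha^{-(n-1)/2}$. For $i\ne i'$,
$$0\le\langle\nu_i,\nu_{i'}\rangle\le1-2\alpha.\tag{B.2}$$
Define
$$g_i(\xi,z):=1-\langle\nu_i,z\rangle-b_i\xi,\qquad b_i\in[0,2].$$

The $b_i$ can be chosen so that, for every $k$ and every $c\in J^n$, some $i$ has $|g_i(\xi_k,c)|\le\kappa h$. Indeed, choose them independently and uniformly. Since $(1-\langle\nu_i,c\rangle)/\xi_k\in[1/4,3/2]$, each $i$ succeeds for a given pair $(k,c)$ with probability at least $\kappa h/3$. The probability that some pair fails is at most $O(h^{-n-1})\exp(-\kappa hQ/3)$. This tends to zero because $\mu(n-1)/2>1$.

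*The zigzags.* On the first two sides of a lap, $\xi$ increases. Insert vertices $X_k$ there at $\xi=\xi_k$, so that $X_{2M+1}$ has phase $V_1$. Only the blocks $z^0,z^1$ will be modified.

For $1\le m\le M$, call $[\xi_{2m-1},\xi_{2m+2}]$ *stretch $m$*, and assign it to block $j=m\bmod2$. Let $w$ be the original value of that block on the lap. Choose $i$, depending only on $m$ and $[w]$, with $|g_i(\xi_{2m+2},[w])|\le\kappa h$. Change the first coordinate of $w$ to obtain a point $q$ with $g_i(\xi_{2m+2},q)=0$. Then $q=w+O(\kappa h)$. On the stretch, set
$$z^j(\xi):=(1+\alpha)\nu_i+\frac{\xi}{\xi_{2m+2}}\big(q-(1+\alpha)\nu_i\big).$$
Along the stretch, this gives
$$g_i(\xi,z^j(\xi))=-\alpha\,(1-\xi/\xi_{2m+2}).\tag{B.3}$$
The stretch ends at $q$ and starts at
$$w+3h\nu_i/\xi_{2m+2}+O(\kappa h).\tag{B.4}$$
At vertices in no stretch of block $j$, keep $z^j=w$. Interpolate linearly between vertices. All slopes with respect to $\xi$ are bounded, and the closing edges are unchanged. Parametrize the trimmed coil so that $\Gamma(0)$ has phase $V_2$.

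Let $\mathcal L$ consist of all the functions $g_i(\xi,z^j)$, together with
$$\ell_1:=2\zeta-\xi+\tfrac14,\qquad\ell_2:=\xi-4\zeta-\tfrac34,\qquad\ell_3:=\xi-\xi_2 .$$
Dividing by 5 makes them 1-Lipschitz; this factor is suppressed below. Up to $O(\kappa)$, the last three have the following values.

| | $V_0^a$ | $X_0$ | $X_{2M+1},X_{2M+2},X_{2M+3}$ | $V_2^a$ |
|---|---|---|---|---|
| $\ell_1$ | $1/4$ | $-3/4$ | $-7/4$ | $-3/4$ |
| $\ell_2$ | $-3/4$ | $1/4$ | $5/4$ | $-7/4$ |
| $\ell_3$ | $-1$ | $0$ | $1$ | $2$ |

The track conditions will be checked for $\delta$ at most a small constant multiple of $\sigma$.

*Condition (T1).* A block stays within $4h$ of its corner, so values with different corners remain at least $2h$ apart. For a fixed corner and a fixed $\xi$, the last $n-1$ coordinates of the block are those of $w$, multiplied by a common factor in $[1-3h,1]$ and shifted by a common vector. Hence distinct values of $w$ remain at least $\sigma/2$ apart at equal $\xi$.

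On the first two sides, points of equal phase either have scales differing by at least $\sigma$, or have the same $\xi$. The modified coil is therefore $(\sigma,O(1))$-separated, and Lemma 5.4 applies.

*Condition (T2).* Use $\ell_2$ at $V_0^a$, and $\ell_3$ at $X_0$ and $X_1$. At $X_{2m}$ and $X_{2m+1}$, use the function $g_i$ of stretch $m$. By (B.3), it gains at least $\sigma/3$ on each edge of the stretch, and is at most $-\sigma/6$ at their midpoints. At $X_{2M+2}$, $X_{2M+3}$ and $V_2^a$, use $\ell_1$. The second side has planar direction $(1,1)$, so $\ell_1$ gains $h$ on each of its short edges. The table gives the remaining inequalities.

*Condition (T3).* Along every edge, each of $\ell_1,\ell_2,\ell_3$ changes at a rate bounded away from zero per unit length. Their only local maxima are at $V_0^a,V_1^a,V_2^a$ respectively, where they are positive. So wherever one of them is negative, it increases along one of the two rays and vanishes within a bounded distance. At phase $V_2$, the negative ones are $\ell_1$ and $\ell_2$, and both increase forward.

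For the functions $g_i$, consider an edge on which $\xi$ increases. Extend it to $\xi=0$, and call the resulting value of block $j$ its *intercept*. There are two cases.

- On a stretch of block $j$ that uses the index $i'$, the intercept is $(1+\alpha)\nu_{i'}$. By (B.2), $g_i(0,\cdot)$ is positive there for all $i\ne i'$.
- On any other such edge, (B.4) shows that the intercept is $-c\nu_{i'}+O(\kappa)$ for some $i'$ and some $c\ge0$. By (B.2), every $g_i(0,\cdot)$ is positive there.

Now suppose $g_i(\xi,z^j)<0$ at $\Gamma(s)$. Since $z^j=O(\kappa)$ on the coil, $g_i$ is positive at all its points with $\xi\le0$, including those of phase $V_0$. So on a closing edge, including its initial vertex, the forward ray has a zero within the edge.

Elsewhere $\xi>0$, and the backward ray has a zero before reaching $\xi=0$, with one exception. The exception occurs when the edge arriving at $\Gamma(s)$ lies in a stretch of block $j$ that uses this same $i$. Then, by (B.3), $\Gamma(s)$ precedes the end of that stretch, and the forward ray has a zero after $\xi$ grows by at most $3h$.

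All these zeros lie in a fixed cube, which is taken as $P$. At phase $V_2$ only forward rays were used, as (T3) requires at $s=0$.

*Slow edges.* Consider the $2M+1$ edges from $X_0$ to $X_{2M+1}$. On them, $\ell_1$ decreases, $\ell_2$ is positive, and $\ell_3$ becomes nonnegative within two edge lengths. An increasing $g_i$ is either positive at its intercept, and hence positive ahead, or vanishes within three edge lengths by (B.3). So all these edges are slow.

By (B.1), their total number is of order
$$h^{-3}\sigma^{-(d-3)}=\alpha^3\sigma^{-d}=\sigma^{-d+3\mu/(1+\mu)}.$$
As $\mu\downarrow2/(n-1)$, the loss $3\mu/(1+\mu)$ tends to $6/(n+1)=6/\lfloor d/2\rfloor$. Fix $\mu$ with $d-3\mu/(1+\mu)>\beta$. Given a small $\delta$, choose $M$ so that $\sigma$ is of order $\delta$ and large enough for the conditions above. $\square$
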